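# On Differentially Private Longest Common Prefixes

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a private string $A\in\{0,1\}^n$, we want to release a differentially private (DP) data structure from which anyone can find where a query string stops agreeing with $A$. Such a longest common prefix (LCP) structure drives the private edit distance algorithm of Hu, Liu, Liu, Song and Zhang. Except with probability $\beta$ per query, its answer must cover the true common prefix and may run past at most $\Delta$ mismatches.

For $n^{-3}\le\beta\le1/3$ and $\epsilon\ge n^{-1/5}$, we determine the optimal slack $\Delta$ in two settings. Our bounds are tight up to a factor $O((\log\log n)^3)$, and up to a constant factor when $\beta=n^{-\Theta(1)}$.

- Under $\epsilon$-DP with $\epsilon\le c\log n$, for a small constant $c$, the slack is $\log n\cdot\log(1/\beta)/\min\{\epsilon,\epsilon^2\}$.
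- Under $(\epsilon,\delta)$-DP with $\epsilon\le1$ and $\delta\le(\epsilon/\log n)^6$, it is $\epsilon^{-2}\log n\sqrt{\log(1/\beta)\cdot\min\{\log(1/\beta),\log(1/\delta)\}}$.

The lower bounds allow unlimited time and space, and they rule out the slack claimed by Hu et al. at constant $\epsilon$. We prove them by turning any accurate LCP structure into a betting strategy that locates a resampled block of $A$.

## 1 Introduction

Longest common prefix queries are a basic tool for comparing strings. Given $A,B\in\{0,1\}^n$ and positions $i,j$, such a query asks for the length $w$ of the longest common prefix of $A[i:n]$ and $B[j:n]$. With $O(k^2)$ queries one can decide whether the edit distance is at most $k$ [LV88].

Hu, Liu, Liu, Song and Zhang [HLL+24] proposed to make edit distance private by making this primitive private. They work in the function release model: a curator holding $A$ publishes one DP object, and clients evaluate their own queries on it. Exact answers would expose bits of $A$, so answers are allowed to overshoot.

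**Definition 1.1.** An answer $\tilde w$ to the query $(B,i,j)$ is *$\Delta$-valid* if $w\le\tilde w\le n+1-\max\{i,j\}$ and the first $\tilde w$ symbols of $A[i:n]$ and $B[j:n]$ differ in at most $\Delta$ places. An LCP structure has *slack* $\Delta$ and *failure probability* $\beta$ if, for every fixed $A$ and query, its answer is $\Delta$-valid with probability at least $1-\beta$.

If the curator knows the query in advance, the task amounts to finding an interior point of the first $\Delta$ mismatch positions. For $\epsilon\le1$, the exponential mechanism and a packing argument then give slack $\Theta((\log n+\log(1/\beta))/\epsilon)$ [HT10, BNSV15]. Under approximate DP, the dependence on $n$ falls to $\widetilde O(\log^*n)$ [CLN+23]. We know of no earlier lower bound in the release model with a better dependence on $n$ and $\beta$. This leads to our question:

> *How many mismatches must a private LCP structure overlook when it is published before the query is known?*

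The next two theorems give a nearly tight answer. Throughout, $L:=\log(1/\beta)$ and $\epsilon_*:=\min\{\epsilon,\epsilon^2\}$.

**Theorem 1.2.** *There is a constant $c>0$ such that the following holds for all large $n$. Let $n^{-3}\le\beta\le1/3$ and $\epsilon\ge n^{-1/5}$. Consider an LCP structure with slack $\Delta$ and failure probability $\beta$.*

- *If it is $\epsilon$-DP with $\epsilon\le c\log n$, then $\Delta\ge c\,L\log n/\epsilon_*$.*
- *If it is $(\epsilon,\delta)$-DP with $\epsilon\le1$ and $0<\delta\le(\epsilon/\log n)^6$, then $\Delta\ge c\,\epsilon^{-2}\log n\sqrt{L\cdot\min\{L,\log(1/\delta)\}}$.*

*Both bounds hold even if only queries with $i=j=1$ are asked.*

**Theorem 1.3.** *Let $n\ge3$, $n^{-3}\le\beta\le1/3$ and $L':=L+\log\log n$. There are LCP structures with failure probability $\beta$, using $O(n)$ words and $O(n)$ preprocessing time, with the following guarantees:*

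- *For every $\epsilon>0$: $\epsilon$-DP and slack $O\big(L'+\frac{L'\log n}{\epsilon_*}\log^2(2+\frac{\log n}{L'})\big)$.*
- *For $0<\epsilon\le1$ and $0<\delta\le1/2$: $(\epsilon,\delta)$-DP and slack $O\big(\epsilon^{-2}\log n\sqrt{L'\log(1/\delta)}\big)$.*

In the ranges of Theorem 1.2, the better of these two structures is optimal up to a factor $O((\log\log n)^3)$. It is optimal up to a constant when $\beta=n^{-\Theta(1)}$, where the pure-DP slack is $\Theta(\log^2n/\epsilon_*)$. It is also optimal up to a constant when $\beta\le1/\log n$ and $\delta\ge\beta^{O(1)}$. The restriction $\epsilon=O(\log n)$ is necessary, because for $\epsilon\ge\log(n/\beta)$ randomized response publishes $A$ unchanged with probability at least $1-\beta$.

Not knowing the query therefore has three costs. The terms $\log n$ and $\log(1/\beta)$ multiply instead of adding. The dependence on $1/\epsilon$ becomes quadratic. Approximate DP no longer removes the factor $\log n$.

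Theorem 1.2 also limits the approach of [HLL+24]. Their Theorem 5.1, in the high-probability form of their Lemma B.6, asserts slack
$$O\big((\log k+\log\log n)/e^{\epsilon/(\log k\log n)}\big)\qquad\text{with }\beta=1/(300k^2).$$
At $\epsilon=1$ and $2\le k\le n$, every structure needs slack $\Omega(\log k\log n)$, so this assertion is false. The gap in their argument is that the comparison routine of their Algorithm 3 returns at most $5$, which is below its acceptance threshold whenever $\epsilon\le\log k\log n$.

We do not contradict their edit distance theorem, which promises only error $\widetilde O(k)$ in that range. However, their reduction turns slack $\Delta$ into an error bound $O(k\Delta)$. This beats the trivial error only for slack zero, and no LCP structure achieves slack zero unless $\epsilon=\Omega(\log n)$.

## 2 Related Work

**Private String Algorithms.** Steiner [Ste23] studies approximate pattern matching in a private text, also with an additive relaxation of the number of mismatches. There the mechanism is given the pattern. Bernardini, Bille, Gørtz and Steiner [BBGS24] privately release substring counts for a collection of documents. McGregor et al. [MMP+10] prove that two-party private estimation of Hamming distance needs error $\widetilde\Omega(\sqrt n)$ at constant $\epsilon$. Their bound concerns estimating large distances, whereas an LCP structure only has to separate distance zero from distance above $\Delta$.

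**Continual Counting.** The binary tree mechanism [DNPR10, CSS11] releases all prefix sums of a bit string. Bairaktari, Dahl and Larsen [BDL26] recently proved that its maximum error is optimal. Their results include an $\Omega(\log^2n/\epsilon)$ bound for pure DP, which they report was obtained concurrently by Harrison and Leeman. This is the closest earlier lower bound, and our plan of charging every level of a tree is in its spirit. A counting lower bound does not imply ours, because the reduction runs the other way (Remark 5.5). An LCP structure need not estimate any count, and may use hashes, parities or any other encoding.

**Tools.** On independent inputs, $g$ bits cost about $\epsilon^2g$ in information rather than $\epsilon g$. This is known from work on max-information [DFH+15, RRST16], and Lemma 4.6 proves the variant we need, with the change of measure in the opposite direction. Our data structure combines randomized response [War65] and the binary tree mechanism with the precision sampling idea of Andoni, Krauthgamer and Onak [AKO11].

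## 3 Preliminary

We write $D_{\rm ham}$ for Hamming distance, $|x|$ for Hamming weight, $\oplus$ for XOR, and $t_+$ for $\max\{t,0\}$. Logarithms are natural unless a base is shown. Running times count arithmetic and sampling operations on real numbers.

### 3.1 Concentration Bounds

**Lemma 3.1 (Chernoff).** *If $X$ is a sum of independent $[0,1]$-valued variables and $\mu=\mathbb E X$, then $\Pr[X\le\mu/2]\le e^{-\mu/8}$ and $\Pr[X\ge3\mu]\le e^{-\mu}$.*

**Lemma 3.2 (Hoeffding).** *If $X$ is a sum of $d$ independent $\pm1$-valued variables and $t>0$, then $\Pr[X\le\mathbb EX-t]\le e^{-t^2/(2d)}$.*

### 3.2 Differential Privacy

**Definition 3.3.** A mechanism $M$ on $\{0,1\}^n$ is *$(\epsilon,\delta)$-DP* if
$$\Pr[M(A)\in S]\le e^\epsilon\Pr[M(A')\in S]+\delta$$
for all events $S$ and all $A,A'$ differing in one bit. It is *$\epsilon$-DP* if $\delta=0$. A DP data structure consists of such a mechanism and a possibly randomized query algorithm that sees only $M(A)$ and the query.

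**Lemma 3.4 (see [DR14]).** *Post-processing preserves DP, and privacy parameters add under adaptive composition. Adding independent standard Laplace noise to a vector of $\ell_1$-sensitivity $\epsilon$ is $\epsilon$-DP. For $\epsilon<1$, adding independent Gaussian noise of standard deviation $2s\sqrt{\log(2/\delta)}/\epsilon$ to a vector of $\ell_2$-sensitivity $s$ is $(\epsilon,\delta)$-DP.*

## 4 Lower Bound for Differentially Private LCP

We prove the lower bound for an easier problem.

**Definition 4.1.** A *prefix tester* is a mechanism $M$ together with a probability $\mathrm{acc}(z,y)\in[0,1]$ of accepting a string $y$ given the release $z$. It has slack $\Delta$ and failure probability $\beta$ if, for all $A$, $s\le n$ and $y\in\{0,1\}^s$:

- $\mathbb E\,\mathrm{acc}(M(A),y)\ge1-\beta$ when $y=A[1:s]$;
- $\mathbb E\,\mathrm{acc}(M(A),y)\le\beta$ when $D_{\rm ham}(y,A[1:s])>\Delta$.

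An LCP structure gives a prefix tester with the same parameters: pad $y$ with zeros, query with $i=j=1$, and accept if $\tilde w\ge s$. So Theorem 1.2 follows from the next statement.

**Theorem 4.2.** *Under the parameter assumptions of Theorem 1.2, both of its lower bounds hold for prefix testers.*

Our hard query ends at a random position and has mismatches at many distance scales before it. If the tester rarely accepts this query, then the scales together reduce the acceptance probability by a factor of about $1/\beta$. We convert each scale's share of this reduction into a fair bet on the location of a *single* resampled block, and privacy limits what these bets can win. When $\delta=0$, a block of $L/\epsilon_*$ bits is needed to win that much, and the hard query contains about $\log n$ such blocks.

The following subsections carry out these steps.

### 4.1 Hard Queries

Fix positive integers $h,g,\kappa$, with $h$ even, and a number $\theta\in(0,1]$, such that
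$$g4^h\le n,\qquad \kappa^2\le2^h,\qquad\text{and}\qquad \theta=1\ \text{ or }\ \kappa=1.\tag{1}$$
Put $\lambda=1/\kappa$ and $q=(1-\lambda)/(1+\lambda)$. The case $\theta=\kappa=1$ contains the main idea. We use $\theta<1$ for large $\epsilon$, and $\kappa>1$ for large $\delta$.

Split the first $g4^h$ positions into consecutive blocks of length $g$. Make these blocks the leaves of a complete $4$-ary tree of depth $h$. The children of a node $v$, from left to right, are $v0,v1,v2,v3$. In this section $i$ denotes a leaf, and $s_i$ is its last position.

A *kick at leaf $i$* is a random vector $\xi\in\{0,1\}^n$. With probability $\theta$ the kick is *active*: it is uniform on block $i$ and zero elsewhere. Otherwise it is zero. A *kick in $v$* is a kick at a uniformly random leaf below $v$. For such a kick $\xi$, define the operator
$$(K_vf)(x)=\mathbb E f(x\oplus\xi).$$

To draw the hard query, choose a uniformly random leaf $i$. For each node $v$ such that $i$ is below $v2$, draw $U+V$ independent kicks in $v1$. Here $\Pr[U=u]=(1-q)q^u$ for integers $u\ge0$, and $V$ is a fair bit; both are drawn independently for each $v$. Let $F$ be the XOR of all these kicks. The query is $(A\oplus F)[1:s_i]$. The support of $F$ lies before block $i$, so the query has exactly $|F|$ mismatches.

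**Lemma 4.3.** $\Pr[\,|F|\le\theta hg\kappa/1600\,]\le e^{-\theta h/1600}$.

The proof is in Appendix A.1.

### 4.2 Consequence of Utility

Fix a release $z$ and a number $\gamma\in(0,1]$. We define positive functions $G_v$ on $\{0,1\}^n$, starting at the leaves with
$$G_i(x)=\gamma+\mathrm{acc}(z,x[1:s_i]).$$
For an internal node $v$, put
$$P_v=\sum_{u\ge0}(1-q)q^uK_{v1}^uG_{v2},\qquad P'_v=K_{v1}P_v,$$
$$G_v=\frac14\Big(G_{v0}+G_{v1}+\frac{P_v+P_v'}2+G_{v3}\Big).$$
Unrolling the recursion gives
$$G_{\rm root}(x)=\gamma+\mathbb E_{i,F}\,\mathrm{acc}\big(z,(x\oplus F)[1:s_i]\big).\tag{2}$$
Separating the term $u=0$ gives $P_v=(1-q)G_{v2}+qP_v'$, or equivalently
$$(1+\lambda)P_v-(1-\lambda)P'_v=2\lambda G_{v2}.\tag{3}$$
By induction, $G_v(x)$ does not depend on positions to the right of $v$. Hence **a kick in $v1$ leaves $G_{v0}$ unchanged, and a kick in $v3$ leaves both $G_{v0}$ and $P_v$ unchanged.**

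Now define the bet at $v$ and the total payoff at leaf $i$:
$$y_v(x)=\frac{G_{v0}(x)-P_v(x)}{G_{v0}(x)+P_v(x)},$$
$$R(z,x,i)=\prod_{v:\ i\text{ below }v1}\big(1+\lambda y_v(x)\big)\prod_{v:\ i\text{ below }v3}\big(1-\lambda y_v(x)\big).$$
At each node, the factors for the four children are $1,\ 1+\lambda y_v,\ 1,\ 1-\lambda y_v$. Their average is $1$. So for all $z,x$ and a uniformly random leaf $i$,
$$\mathbb E_iR(z,x,i)=1,\qquad 0<R(z,x,i)\le2^h.\tag{4}$$

The key lemma bounds the winnings when $x$ is first kicked at $i$.

**Lemma 4.4.** *Let $i$ be a uniformly random leaf and $\xi$ a kick at $i$. For all $z$ and $x$,*
$$\mathbb E_{i,\xi}\log R(z,x\oplus\xi,i)\ \ge\ \lambda^2\big(\mathbb E_i\log G_i(x)-\log G_{\rm root}(x)\big).$$

*Proof.* The left side equals $\sum_v4^{-\mathrm{depth}(v)}\,\Gamma_v/4$, summed over internal nodes, where
$$\Gamma_v=\big(K_{v1}\log(1+\lambda y_v)\big)(x)+\big(K_{v3}\log(1-\lambda y_v)\big)(x).$$
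Fix $v$. Let $a,b,c,d$ be the values of $G_{v0},G_{v1},G_{v2},G_{v3}$ at $x$, and let $p=P_v(x)$ and $p'=P_v'(x)$.

A kick in $v3$ does not change $y_v$. A kick in $v1$ keeps $a$ fixed and replaces $p$ by a random value of mean $p'$. The function
$$t\mapsto\log\Big(1+\lambda\frac{a-t}{a+t}\Big)$$
is convex for $t>0$, since its second derivative is
$$\frac1{(a+t)^2}-\frac{(1-\lambda)^2}{((1+\lambda)a+(1-\lambda)t)^2}\ge0.$$
By Jensen's inequality, $\Gamma_v\ge\log Q$, where
$$Q=\Big(1+\lambda\frac{a-p'}{a+p'}\Big)\Big(1-\lambda\frac{a-p}{a+p}\Big).$$
Expanding the product and then using (3),
$$Q=1-\lambda^2+\frac{2\lambda a\,[(1+\lambda)p-(1-\lambda)p']}{(a+p)(a+p')}=1-\lambda^2+\lambda^2\,\frac{4ac}{(a+p)(a+p')}.$$

The value $G_v(x)$ is the arithmetic mean of $\frac{a+p}2,\ \frac{a+p'}2,\ b,\ d$. So the AM–GM inequality gives
$$\frac{4ac}{(a+p)(a+p')}\ge\frac{abcd}{G_v(x)^4}.$$
By concavity, $\log(1-\lambda^2+\lambda^2t)\ge\lambda^2\log t$ for $t>0$. Therefore
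$$\frac{\Gamma_v}4\ge\lambda^2\Big(\frac{\log a+\log b+\log c+\log d}4-\log G_v(x)\Big).$$
Multiply by $4^{-\mathrm{depth}(v)}$ and sum over $v$. The right side telescopes to the claimed expression. ∎

From now on, $A$ is uniform in $\{0,1\}^n$ and $Z=M(A)$. Independently of $(A,Z)$, let $i$ be a uniformly random leaf and $\xi$ a kick at $i$. Define
$$\mathcal I=\mathbb E\log R(Z,A\oplus\xi,i).$$

**Lemma 4.5.** *Suppose the tester has slack $\Delta\le\theta hg\kappa/1600$ and failure probability at most $\gamma$, and that $e^{-\theta h/1600}\le\gamma$. Then $\mathcal I\ge\lambda^2(\log(1/\gamma)-2)$.*

*Proof.* By concavity, $\log(\gamma+t)\ge(1-t)\log\gamma$ for $t\in[0,1]$. True prefixes are rejected with probability at most $\gamma$, so
$$\mathbb E\log G_i(A)\ge\gamma\log\gamma\ge-1/e.$$
The pair $(i,F)$ in (2) is independent of $(A,Z)$. So Lemma 4.3 gives
$$\mathbb E\,G_{\rm root}(A)\le\gamma+\gamma+\Pr[|F|\le\Delta]\le3\gamma,$$
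and hence $\mathbb E\log G_{\rm root}(A)\le\log(3\gamma)$. Average Lemma 4.4 over $(z,x)=(Z,A)$ and use $\log3+1/e<2$. ∎

### 4.3 Consequence of Privacy

The next bound uses no property of $R$ other than (4).

**Lemma 4.6.** *Let $M$ be $(\epsilon,\delta)$-DP, let $\zeta\in(0,1]$, and put $\Phi=e^{2g\epsilon_*}\big(1+\frac{g\delta}{\epsilon\zeta^2}\big)$. Then*
$$\mathcal I\le\theta\big(\log(2\Phi)+h\sqrt{2\zeta\Phi}\big).$$

The proof is in Appendix A.2.

### 4.4 Proof of Theorem 4.2

First take a majority vote over a constant number $r$ of independent copies of the tester. The slack is unchanged. The failure probability becomes at most $(4\beta(1-\beta))^{r/2}$, which is at most $e^{-20L}$ for a suitable $r$ because $\beta\le1/3$.

The privacy parameters grow by the factor $r$. In this proof, $\epsilon,\delta,\epsilon_*$ denote the new values. For large $n$, this changes the claimed bounds only by constant factors. If $c$ is small and $n$ is large, we have:

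- $n^{-1/5}\le\epsilon\le h/6400$, where $h=\Theta(\log n)$ is the largest even integer with $4^h\le\sqrt n$;
- if $\delta>0$, then $\epsilon=O(1)$ and $\delta=O((\epsilon/\log n)^6)$.

**Parameters.** With the convention $\log(1/0)=\infty$, set
$$\ell_0=\min\Big\{20L,\frac h{1600}\Big\},\qquad m=\min\Big\{\ell_0,\frac{\log(1/\delta)}{10}\Big\},$$
$$\gamma=e^{-\ell_0},\qquad\kappa=\big\lfloor\sqrt{\ell_0/m}\big\rfloor,\qquad t=\frac m{4\epsilon_*}.$$
Then $m\ge20$ for large $n$. Also $\ell_0=\Omega(L)$, because $L\le3\log n$.

If $t\ge1$, take $\theta=1$ and $g=\lfloor t\rfloor$. Otherwise take $\theta=t$ and $g=1$. In both cases $t/2\le\theta g\le t$.

When $t<1$ we have $m=\ell_0$. This is immediate if $\delta=0$. If $\delta>0$, it holds because $m<4\epsilon_*=O(1)$ while $\log(1/\delta)\to\infty$. So in this case $\kappa=1$ and
$$\frac{\theta h}{1600}=\frac{\ell_0h}{6400\,\epsilon_*}\ge\ell_0.$$
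When $t\ge1$, the inequality $\theta h/1600\ge\ell_0$ holds by definition of $\ell_0$. Finally, $g\le hn^{2/5}\le\sqrt n$ and $\kappa^2\le\ell_0\le2^h$. Thus (1) holds, and $e^{-\theta h/1600}\le\gamma$.

**Upper bound on $\mathcal I$.** If $\delta=0$, choose $\zeta$ so small that $h\sqrt{2\zeta\Phi}\le1$.

If $\delta>0$, choose $\zeta=\sqrt{g\delta/\epsilon}$. Since $g=O(h/\epsilon^2)$, we have $\zeta\le1$ for large $n$. Moreover, $\Phi=2e^{2g\epsilon_*}=O(e^{m/2})=O(\delta^{-1/20})$. Hence
$$h\sqrt{2\zeta\Phi}=O\big(h^{5/4}\epsilon^{-3/4}\delta^{9/40}\big)=O\big((\log n)^{-1/10}\big)\le1.$$

In both cases, Lemma 4.6 gives
$$\mathcal I\le\theta(\log4+2g\epsilon_*+1)\le m/2+3.$$

**Lower bound on $\mathcal I$.** Suppose that $\Delta\le\theta hg\kappa/1600$. Lemma 4.5 then gives $\mathcal I\ge(\ell_0-2)/\kappa^2\ge m-2$. This contradicts the upper bound, because $m\ge20$. Therefore
$$\Delta>\frac{\theta hg\kappa}{1600}\ge\frac h{1600}\cdot\frac t2\cdot\frac12\sqrt{\frac{\ell_0}m}=\frac{h\sqrt{\ell_0m}}{25600\,\epsilon_*}.$$
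Since $h=\Theta(\log n)$, $\ell_0=\Omega(L)$ and $m=\Omega(\min\{L,\log(1/\delta)\})$, both claims follow. ∎

## 5 A Nearly Optimal Private LCP Data Structure

We publish a randomized response copy $\tilde A$ of $A$, together with noisy counts of the flipped bits in dyadic intervals. A client counts the disagreements between $B$ and $\tilde A$ on an interval and subtracts the published count. Positions where $A$ and $B$ agree cancel exactly, and each mismatch contributes a positive amount in expectation.

Dividing the budget equally among levels and adding up the counts would give noise of order $\log^{3/2}n$, even at constant $\beta$ and $\epsilon$. Instead we give the levels random, heavy-tailed budgets. Mismatches concentrated on a few levels are visible even with a small budget. Mismatches spread over many levels are likely to meet a level with a large budget.

Set
$$H=\lceil\log_2n\rceil+1,\qquad\ell=\log(8H/\beta),\qquad\phi=\min\{1,\ell/H\},\qquad\tau=1+\log(1/\phi),$$
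$$\epsilon_0=\min\{\epsilon,1\}/2,\qquad\rho=\tanh(\epsilon_0/2)\ge\min\{\epsilon,1\}/5.$$
Level $r\in\{1,\dots,H\}$ consists of the dyadic intervals of length $2^{r-1}$ inside $\{1,\dots,n\}$. We write $r(v)$ for the level of a dyadic interval $v$. Every interval $I$ has a partition $\mathcal P(I)$ into maximal dyadic intervals, with at most two on each level.

**Theorem 5.1.** *Algorithm 1 is an $\epsilon$-DP LCP structure with failure probability $\beta$ and slack*
$$\Delta=\frac{2000\,\tau^2H\ell}{\epsilon\rho}+\frac{8\ell}{\rho^2}.$$
*Its operations have the following costs:*

- ***Init*** *takes $O(n)$ time and releases $O(n)$ words.*
- ***Query*** *takes $O(\log^2n)$ time, after $O(n)$ preprocessing for each pair $(B,\,j-i)$.*

**Algorithm 1: Differentially Private LCP**

**Init**$(A)$:

1. Obtain $\tilde A$ by flipping each bit of $A$ independently with probability $1/(1+e^{\epsilon_0})$.
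2. For each level $r$, draw an independent uniform $u_r\in(0,1)$. Set $\omega_r=1/\max\{u_r,\phi\}$ and $\epsilon_r=\frac\epsilon2\cdot\omega_r/\sum_{r'}\omega_{r'}$.
3. For each dyadic interval $v$, set $N_v=D_{\rm ham}(A[v],\tilde A[v])+\Lambda_v/\epsilon_{r(v)}$, with independent standard Laplace variables $\Lambda_v$.
4. Release $\tilde A$, $(\epsilon_r)_r$ and $(N_v)_v$.

**Test**$(B,i,j,s)$: accept if $T\le4\ell$, where
$$T=\sum_{v\in\mathcal P([i,\,i+s-1])}\Big(\epsilon_{r(v)}\big(D_{\rm ham}(B[v+j-i],\tilde A[v])-N_v\big)-\tau\Big)_+.$$

**Query**$(B,i,j)$:

1. Set $\mathrm{lo}=0$ and $\mathrm{hi}=n+1-\max\{i,j\}$.
2. While $\mathrm{lo}<\mathrm{hi}$, let $s=\lceil(\mathrm{lo}+\mathrm{hi})/2\rceil$. If Test$(B,i,j,s)$ accepts, set $\mathrm{lo}=s$. Otherwise set $\mathrm{hi}=s-1$.
3. Return $\mathrm{lo}$.

Since $\ell=\Theta(L')$ and $\epsilon\rho\ge\epsilon_*/5$, Theorem 5.1 gives the first part of Theorem 1.3.

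### 5.1 Time Complexity

There are $O(n)$ dyadic intervals, and prefix sums of $A\oplus\tilde A$ give each count in constant time. For fixed $B$ and $j-i$, one more array of prefix sums gives each distance used by Test in constant time. A query runs at most $H$ tests, each with at most $2H$ terms.

### 5.2 Privacy Guarantee

**Lemma 5.2.** *Init is $\epsilon$-DP.*

*Proof.* Releasing $\tilde A$ is $\epsilon_0$-DP, and the budgets $\epsilon_r$ do not depend on $A$. With these fixed, changing one bit of $A$ changes at most one count per level, and changes it by one. So the vector with entries $\epsilon_{r(v)}D_{\rm ham}(A[v],\tilde A[v])$ has $\ell_1$-sensitivity at most $\sum_{r=1}^H\epsilon_r=\epsilon/2$. Apply Lemma 3.4. ∎

### 5.3 Utility Guarantee

**Lemma 5.3.** *Fix $A,B,i,j,s$, and let $d$ be the number of mismatches in the tested range. If $d=0$, Test accepts with probability at least $1-e^{-\ell}$. If $d>\Delta$, it rejects with probability at least $1-4e^{-\ell}$.*

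The proof is in Appendix B. It remains to handle the adaptivity of the binary search.

**Lemma 5.4.** *Query returns a $\Delta$-valid answer with probability at least $1-\beta$.*

*Proof.* The valid answers form an interval $[w,w^+]$. If the output is invalid, consider the first step after which $[\mathrm{lo},\mathrm{hi}]$ is disjoint from it. There are two possibilities:

- the step rejected some $s\le w$, and the previous range contained $w$;
- the step accepted some $s>w^+$, and the previous range contained $w^+$.

The ranges that can occur form a fixed binary tree. At most $H$ of its internal nodes contain $w$, and at most $H$ contain $w^+$. So an invalid output requires an error in one of at most $2H$ tests that are fixed in advance. By Lemma 5.3, this has probability at most $8He^{-\ell}=\beta$. ∎

This proves Theorem 5.1.

### 5.4 Approximate Privacy

For the second part of Theorem 1.3, replace the Laplace noise in each $N_v$ by Gaussian noise of standard deviation $\sigma=4\sqrt{H\log(2/\delta)}/\epsilon$. Given $\tilde A$, the counts have $\ell_2$-sensitivity at most $\sqrt H$. So the release is $(\epsilon,\delta)$-DP by Lemma 3.4.

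Let Test accept when
$$\sum_v\big(D_{\rm ham}(B[v+j-i],\tilde A[v])-N_v\big)\le E,\qquad E:=2\sigma\sqrt{H\ell}.$$
The Gaussian part of this sum has variance at most $2H\sigma^2$. It exceeds $E$ with probability at most $e^{-\ell}$, and falls below $-E$ with probability at most $e^{-\ell}$.

The remaining part is zero if $d=0$. If $d\ge8\ell/\rho^2$, it is at least $\rho d/2$ except with probability $e^{-\ell}$, by inequality (5) in Appendix B. Hence Lemmas 5.3 and 5.4 hold with
$$\Delta=4E/\rho+8\ell/\rho^2.$$
Since $\ell=O(H)$, this is $O\big(\epsilon^{-2}\log n\sqrt{L'\log(1/\delta)}\big)$. This completes the proof of Theorem 1.3.

**Remark 5.5.** The same test works with any $(\epsilon/2,\delta)$-DP counter that estimates each fixed prefix sum within $E$ with probability $1-\beta/2$. Applied to $A\oplus\tilde A$, it gives a prefix tester with slack $4E/\rho+8\log(2/\beta)/\rho^2$. So for $\epsilon\le1$, in the ranges of Theorem 1.2, Theorem 4.2 also yields a tail bound for a single private prefix sum:
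$$E=\Omega\Big(\epsilon^{-1}\log n\sqrt{L\cdot\min\{L,\log(1/\delta)\}}\Big).$$

## 6 Conclusion

In the parameter ranges of Theorem 1.2, we have determined the slack of private LCP structures up to a factor $O((\log\log n)^3)$, and up to a constant for polynomially small failure probability. Under pure DP the slack is essentially $\log n\cdot\log(1/\beta)/\min\{\epsilon,\epsilon^2\}$, and the same lower bound holds under approximate DP when $\delta\le\beta^{\Omega(1)}$. We leave open whether the remaining $\log\log n$ factors are necessary at constant failure probability.

## A Proofs for the Lower Bound

### A.1 Proof of Lemma 4.3

Kicks drawn for different ancestors of $i$ lie in disjoint subtrees, so their contributions to $|F|$ add. These contributions are independent across depths, because the steps of the path to $i$ are independent and all subtrees at one depth have the same shape.

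Call a depth *heavy* if it contributes at least $g\kappa/4$. Consider an ancestor $v$ of depth less than $h/2$, so that $v1$ has at least $2^h\ge\kappa^2$ leaves. Put $k_0=\lceil\kappa/2\rceil$. The depth of $v$ is heavy if all of the following events occur. Each probability is conditional on the preceding events.

1. The path continues to $v2$. This has probability $1/4$.
2. $V=1$ and $U\ge k_0-1$. This has probability at least $1/(2e)$. For $\kappa=1$ this is clear, and for $\kappa>1$ we have $q^{k_0-1}\ge(1+\frac2{\kappa-1})^{-(\kappa-1)/2}\ge1/e$.
3. The first $k_0$ kicks are active. By (1), this has probability $\theta$.
4. These kicks hit distinct leaves. By a union bound over pairs, this has probability at least $1/2$.
5. At least half the bits of $F$ on these leaves are ones. This has probability at least $1/2$, since those bits are independent and uniform.

The product is at least $\theta/(32e)\ge\theta/100$. So the expected number of heavy depths is at least $\theta h/200$. By Lemma 3.1, more than $\theta h/400$ depths are heavy except with probability $e^{-\theta h/1600}$. In that case $|F|>\theta hg\kappa/1600$. ∎

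### A.2 Proof of Lemma 4.6

Let $A'$ be $A$ with block $i$ resampled uniformly, and put $R'=R(Z,A',i)$. Since $i$ is independent of $(Z,A)$, property (4) gives $\mathbb ER(Z,A,i)=1$. Hence $\mathbb E\log R(Z,A,i)\le0$, and so
$$\mathcal I\le\theta\,\mathbb E\log R'.$$

Let $X,X'\in\{0,1\}^g$ be the contents of block $i$ in $A$ and $A'$. Let $Y$ consist of $i$, $Z$, and the bits of $A$ outside block $i$. Then $X'$ is uniform and independent of $Y$. For $x\in\{0,1\}^t$, define
$$W(Y,x)=2^t\Pr\big[X[1:t]=x\mid Y\big],\qquad W_t=W(Y,X'[1:t]).$$
By Bayes' rule, $W(\cdot,x)$ is the density of the law of $Y$ given $X[1:t]=x$, relative to the law of $Y$. In particular, $W_0=1$ and
$$\mathbb E[W_gR']=\mathbb ER(Z,A,i)=1.$$

**Part I.** We show that $\mathbb E\frac1{W_g+\zeta}\le\Phi$.

Given $Y$ and $X'[1:t-1]$, the variable $W_t$ takes two equally likely values $W^0,W^1$, whose mean is $W_{t-1}$. For a fixed prefix of length $t-1$, these are the densities of two laws of $Y$ that differ only in the value of one input bit. Applying DP for each fixed leaf and each setting of the other bits, and then averaging, gives
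$$\mathbb E\,(W^b-e^\epsilon W^{1-b})_+\le\delta\qquad(b=0,1).$$

Call step $t$ *bad* if $W^b+\zeta>e^{2\epsilon}(W^{1-b}+\zeta)$ for some $b$. In that case $W^b-e^\epsilon W^{1-b}>2\epsilon\zeta$. By Markov's inequality, the step is bad with probability at most $\delta/(\epsilon\zeta)$. On this event we use the bound $1/(W_t+\zeta)\le1/\zeta$.

If the step is not bad, the numbers $u=W^0+\zeta$ and $u'=W^1+\zeta$ have ratio in $[e^{-2\epsilon},e^{2\epsilon}]$. Therefore
$$\frac12\Big(\frac1u+\frac1{u'}\Big)=\frac{(u+u')^2}{4uu'}\cdot\frac2{u+u'}\le\frac{\cosh^2\epsilon}{W_{t-1}+\zeta}.$$
Since $\cosh^2\epsilon\le\min\{e^{\epsilon^2},e^{2\epsilon}\}\le e^{2\epsilon_*}$, we obtain
$$\mathbb E\frac1{W_t+\zeta}\le e^{2\epsilon_*}\,\mathbb E\frac1{W_{t-1}+\zeta}+\frac\delta{\epsilon\zeta^2}.$$
Iterating $g$ times proves the claim.

**Part II.** Let $\bar R=\min\{R',1/\zeta\}$. Then $\mathbb E[\bar R(W_g+\zeta)]\le2$. By Cauchy–Schwarz and Part I,
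$$\mathbb E\sqrt{\bar R}\le\sqrt{2\Phi}.$$
Jensen's inequality now gives $\mathbb E\log\bar R\le\log(2\Phi)$, and Markov's inequality gives $\Pr[R'>1/\zeta]\le\sqrt{2\zeta\Phi}$. Since $R'\le2^h$ and $1/\zeta\ge1$,
$$\mathbb E\log R'\le\mathbb E\log\bar R+h\Pr[R'>1/\zeta]\le\log(2\Phi)+h\sqrt{2\zeta\Phi}.$$
Multiplying by $\theta$ proves the lemma. ∎

## B Proof of Lemma 5.3

All sums over $v$ range over the at most $2H$ intervals used by the test. Put
$$X_v=D_{\rm ham}(B[v+j-i],\tilde A[v])-D_{\rm ham}(A[v],\tilde A[v]),$$
so that $T=\sum_v(\epsilon_{r(v)}X_v-\Lambda_v-\tau)_+$.

Let $\Xi=\sum_v(|\Lambda_v|-\tau)_+$. Each $|\Lambda_v|$ is a standard exponential variable, so
$$\mathbb Ee^{\Xi/2}\le(1+e^{-\tau})^{2H}\le e^{2H\phi/e}\le e^\ell.$$
Thus $\Xi\le4\ell$ except with probability $e^{-\ell}$.

**The case $d=0$.** Every $X_v$ is zero. Hence $T\le\Xi$, and the claim follows.

**The case $d>\Delta$.** A matching position contributes nothing to $\sum_vX_v$. A mismatch contributes $-1$ if that bit of $A$ was flipped, and $+1$ otherwise. These contributions are independent and have mean $\rho$. Since $d\ge8\ell/\rho^2$, Lemma 3.2 gives
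$$\Pr\Big[\sum_vX_v<\rho d/2\Big]\le e^{-\rho^2d/8}\le e^{-\ell}.\tag{5}$$

Fix $\tilde A$ outside this event. The variables $u_r$ and $\Lambda_v$ are independent of $\tilde A$. Let $x_r$ be the largest value of $(X_v)_+$ on level $r$, or zero if the test uses no interval on that level. Put
$$p_r=\frac{\epsilon x_r}{24\tau^2H}.$$
There are at most two intervals per level, so $\sum_rx_r\ge\rho d/4$. By the choice of $\Delta$, it follows that $\sum_rp_r\ge17\ell$.

Direct integration gives $\mathbb E\omega_r=\tau$. We have $\sum_r\omega_r\le3\tau H$ except with probability $e^{-\ell}$. This is immediate if $\phi=1$. Otherwise, apply Lemma 3.1 to the variables $\phi\omega_r\in[0,1]$, whose sum has mean $\ell\tau\ge\ell$. On this event $\epsilon_rx_r\ge4\tau p_r\omega_r$. Since $\tau\ge1$,
$$T+\Xi\ \ge\ \sum_v(\epsilon_{r(v)}X_v-2\tau)_+\ \ge\ S,\qquad S:=\sum_r(4p_r\omega_r-2)_+.$$

Levels with $p_r<\phi$ contribute at most $H\phi\le\ell$ to $\sum_rp_r$. So one of the following holds.

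- Levels with $p_r\ge1$ contribute at least $8\ell$. Since $\omega_r\ge1$, each adds at least $2p_r$ to $S$. Hence $S\ge16\ell$.
- Levels with $\phi\le p_r<1$ contribute at least $8\ell$. Such a level adds at least $2$ to $S$ when $u_r\le p_r$, and these events are independent with probabilities $p_r$. By Lemma 3.1, more than $4\ell$ of them occur except with probability $e^{-\ell}$. Then $S>8\ell$.

Outside four events of total probability at most $4e^{-\ell}$, we have $T\ge S-\Xi>4\ell$, so Test rejects. ∎
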